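# A SHORT PROOF OF SOW'S THEOREM ON STRONGLY CONVEX MINIMIZATION OVER COMMON FIXED POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sow proposed an iteration for minimizing a strongly convex function with Lipschitz gradient over the common fixed points of a demicontractive mapping $T_1$ and a quasi-nonexpansive mapping $T_2$ in a Hilbert space. He proved strong convergence when a common fixed point exists, $I-T_1$ and $I-T_2$ are demiclosed at the origin, the step sizes tend to zero and have infinite sum, and the relaxation parameters stay away from the ends of their admissible intervals. We give a short, self-contained proof of the full theorem from one inequality for the values of the objective. It needs no preliminary bound on the iterates, no contraction estimate, no variational inequality and no division into monotone and non-monotone cases.

**Keywords:** Hybrid steepest descent, Strongly convex minimization, Quasi-nonexpansive mapping, Demicontractive mapping.

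## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. For $\lambda\in[0,1)$, a mapping $T:K\to K$ is *$\lambda$-demicontractive* if its fixed point set $Fix(T)$ is nonempty and

$$\|Tx-p\|^2\le\|x-p\|^2+\lambda\|x-Tx\|^2,\qquad x\in K,\ p\in Fix(T).\tag{1.1}$$

When $\lambda=0$, it is *quasi-nonexpansive*. We call $I-T$ *demiclosed at the origin* if $u_n\in K$, $u_n\rightharpoonup w$ and $\|u_n-Tu_n\|\to0$ together imply $Tw=w$.

A differentiable function $g:K\to\mathbb R$ is *$k$-strongly convex*, where $k>0$, if $g-\frac k2\|\cdot\|^2$ is convex. An equivalent condition, which is the one used in the proofs of [11], is

$$\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge k\|x-y\|^2,\qquad x,y\in K.\tag{1.2}$$

We adopt the standing assumptions of Sow [11]:

- $g:K\to\mathbb R$ is differentiable and $k$-strongly convex, and $\nabla g:K\to H$ is $L$-Lipschitz;
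- $T_1:K\to K$ is $\lambda$-demicontractive, $T_2:K\to K$ is quasi-nonexpansive, and $\Gamma:=Fix(T_1)\cap Fix(T_2)\ne\emptyset$.

The problem is to

$$\text{minimize } g(x)\ \text{ subject to } x\in\Gamma.\tag{1.3}$$

Sow's main result [11, Theorem 3.1] says that Algorithm 3.1 below converges strongly to the solution, under the demiclosedness and parameter conditions recalled in our Theorem 3.1. The algorithm is a hybrid steepest descent method. Such methods were studied for quasi-nonexpansive mappings by Yamada and Ogura [13], and general theorems for sequences of mappings appear in [1, 5].

The proof in [11] has several stages. The problem is rewritten as a variational inequality, which is solved using the convexity of $\Gamma$, a contraction estimate and Banach's principle. The iterates are then shown to be bounded. Finally, two cases are treated. If the distance to the solution decreases, Xu's lemma on real sequences [12] is applied. Otherwise the argument is repeated along the indices introduced by Maingé [9].

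The lemmas of Saejung and Yotkaew [10] and of He and Yang [7] shorten proofs of this kind by moving the case distinction into a statement about real sequences. Barros, Guigues, Behling and Santos [2, Lemma 3.1] recently used another sequence lemma for Halpern iterations in $\mathbb R^n$. For a related nonsmooth problem, Iiduka [8, Theorem 3.2] works with values of the objective, as we do, but assumes bounded iterates and follows Maingé's two cases.

The closest device we know keeps the fixed point residual, divided by the step size, inside the error term of Xu's recursion. We recall it from work on split fixed point problems, for instance [14], where it is applied to an inner product error term after boundedness has been proved.

Our contribution is to combine that device with the standard inequality for a projected gradient step (see [3, 6]), and to observe that the other stages then become unnecessary. The error term takes the form

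$$\min_\Gamma g-\big[\,g(x_{n+1})+\text{a large multiple of the residual}\,\big].$$

At the indices where this term is positive, $x_{n+1}$ lies in a sublevel set of $g$, which is bounded, and the residual tends to zero. These are the only indices that need to be examined.

## 2. Preliminaries

We take three textbook facts for granted. Bounded sequences in $H$ have weakly convergent subsequences, the set $K$ is weakly closed, and the metric projection $P_K$ satisfies

$$\langle v-P_Kv,\ p-P_Kv\rangle\le0,\qquad v\in H,\ p\in K.\tag{2.1}$$

For $x,y\in K$ we have the usual bounds

$$\frac k2\|x-y\|^2\le g(x)-g(y)-\langle\nabla g(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{2.2}$$

Indeed, the middle expression equals $\int_0^1\langle\nabla g(y+s(x-y))-\nabla g(y),x-y\rangle\,ds$, and the integrand lies between $ks\|x-y\|^2$ and $Ls\|x-y\|^2$.

The next three lemmas are standard. We include their proofs so that the whole argument can be checked here.

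**Lemma 2.1.** *The function $g$ is bounded below on $K$. If $u_n\in K$ and $\limsup g(u_n)\le m\in\mathbb R$, then a subsequence of $\{u_n\}$ converges weakly to some $w\in K$ with $g(w)\le m$.*

*Proof.* Fix $y\in K$. By (2.2),
$$g(x)\ge g(y)-\|\nabla g(y)\|\,\|x-y\|+\frac k2\|x-y\|^2,\qquad x\in K.$$
So $g$ is bounded below and $\{u_n\}$ is bounded. Take $u_{n_j}\rightharpoonup w\in K$ and let $j\to\infty$ in $g(w)\le g(u_{n_j})-\langle\nabla g(w),u_{n_j}-w\rangle$. □

**Lemma 2.2.** *If $T:K\to K$ is $\lambda$-demicontractive, $p\in Fix(T)$, $x\in K$ and $\theta\in(0,1)$, then*
$$\|\theta x+(1-\theta)Tx-p\|^2\le\|x-p\|^2-(1-\theta)(\theta-\lambda)\|x-Tx\|^2.$$

*Proof.* The left side equals $\theta\|x-p\|^2+(1-\theta)\|Tx-p\|^2-\theta(1-\theta)\|x-Tx\|^2$. Apply (1.1) to the second term. □

**Lemma 2.3.** *If $y,p\in K$, $t>0$ and $u=P_K(y-t\nabla g(y))$, then*
$$\|u-p\|^2+(1-Lt)\|u-y\|^2\le(1-kt)\|y-p\|^2+2t\big(g(p)-g(u)\big).$$

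*Proof.* Use (2.1), then the lower bound in (2.2) with $x=p$ and the upper bound with $x=u$:
$$\begin{aligned}
\|u-p\|^2+\|u-y\|^2-\|y-p\|^2&=2\langle y-u,p-u\rangle\\
&\le2t\langle\nabla g(y),p-y\rangle-2t\langle\nabla g(y),u-y\rangle\\
&\le2t\big(g(p)-g(u)\big)-kt\|y-p\|^2+Lt\|u-y\|^2.\qquad\square
\end{aligned}$$

## 3. Main Results

We first check that a minimizer exists. Its uniqueness will follow from the convergence proof.

**Lemma 3.1.** *If $I-T_1$ and $I-T_2$ are demiclosed at the origin, then Problem (1.3) has a solution.*

*Proof.* By Lemma 2.1, some minimizing sequence in $\Gamma$ converges weakly to a point $w$ with $g(w)\le\inf_\Gamma g$. Demiclosedness gives $w\in\Gamma$. □

**Algorithm 3.1** (Sow [11]).

**Step 0.** Fix $x_0\in K$, $\eta>0$ and sequences $\{\alpha_n\},\{\theta_n\},\{\beta_n\}$ in $(0,1)$.

**Step 1.** For $n=0,1,2,\dots$, put
$$\begin{cases}z_n=\theta_nx_n+(1-\theta_n)T_1x_n,\\ y_n=\beta_nz_n+(1-\beta_n)T_2z_n,\\ x_{n+1}=P_K\big(y_n-\eta\alpha_n\nabla g(y_n)\big).\end{cases}\tag{3.1}$$

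The following is [11, Theorem 3.1], with the restriction $\eta<2k/L^2$ omitted. The omission is only a matter of scaling, since the iteration depends on $\eta$ and $\alpha_n$ through their product.

**Theorem 3.1.** *Under the standing assumptions, let $I-T_1$ and $I-T_2$ be demiclosed at the origin, and let*

(i) *$\alpha_n\to0$ and $\sum_{n}\alpha_n=\infty$;*

(ii) *$\theta_n\in(\lambda,1)$, $\ \liminf(1-\theta_n)(\theta_n-\lambda)>0$ and $\liminf\beta_n(1-\beta_n)>0$.*

*Then Problem (1.3) has exactly one solution, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to it.*

*Proof.* Let $x^*$ be any solution, as provided by Lemma 3.1. Put $t_n=\eta\alpha_n$, $a_n=\|x_n-x^*\|^2$ and
$$\begin{aligned}
c_n&=\min\{(1-\theta_n)(\theta_n-\lambda),\ \beta_n(1-\beta_n)\}\in(0,1),\\
r_n&=\|x_n-T_1x_n\|^2+\|z_n-T_2z_n\|^2+\|x_{n+1}-y_n\|^2.
\end{aligned}$$
By (i) and (ii), $c_n/t_n\to\infty$. We consider only $n$ so large that $kt_n\le\frac12$ and $Lt_n\le\frac12$.

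Lemma 2.2, applied to $T_2$ (with constant $0$) and then to $T_1$, gives
$$\|y_n-x^*\|^2\le a_n-c_n\big(\|x_n-T_1x_n\|^2+\|z_n-T_2z_n\|^2\big).$$
Insert this in Lemma 2.3 with $y=y_n$, $p=x^*$ and $t=t_n$. Since $(1-kt_n)c_n$ and $1-Lt_n$ are both at least $c_n/2$, we obtain
$$a_{n+1}-(1-kt_n)a_n\le2t_n\Big[g(x^*)-g(x_{n+1})-\frac{c_n}{4t_n}\,r_n\Big].\tag{3.2}$$

Fix $\varepsilon>0$. We claim that there is an $N$ such that
$$a_{n+1}-\varepsilon\le(1-kt_n)(a_n-\varepsilon)\qquad\text{for all }n\ge N.\tag{3.3}$$
If not, the left side of (3.2) exceeds $kt_n\varepsilon$ for all $n$ in an infinite set $J$, and therefore
$$g(x_{n+1})+\frac{c_n}{4t_n}\,r_n<g(x^*)-\frac{k\varepsilon}2,\qquad n\in J.\tag{3.4}$$
Since $g$ is bounded below and $c_n/t_n\to\infty$, this forces $r_n\to0$ along $J$. By (3.4) and Lemma 2.1, we may also shrink $J$ so that $x_{n+1}\rightharpoonup w$ along $J$, where $g(w)\le g(x^*)-k\varepsilon/2$.

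Each of $\|x_n-z_n\|$, $\|z_n-y_n\|$ and $\|y_n-x_{n+1}\|$ is at most $\sqrt{r_n}$. Hence, along $J$,
$$x_n\rightharpoonup w,\qquad z_n\rightharpoonup w,\qquad\|x_n-T_1x_n\|\to0,\qquad\|z_n-T_2z_n\|\to0.$$
Demiclosedness gives $w\in\Gamma$, which is impossible because $g(w)<g(x^*)$. This proves (3.3).

The factors $1-kt_n$ are positive, so (3.3) can be iterated. For $n>N$,
$$a_n-\varepsilon\le(a_N-\varepsilon)\prod_{j=N}^{n-1}(1-kt_j)\le a_N\exp\Big(-k\sum_{j=N}^{n-1}t_j\Big),$$
and the right side tends to $0$ by (i). Thus $\limsup a_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to x^*$. As $x^*$ was an arbitrary solution, the solution is unique. □

The two applications in [11] follow, provided that all of condition (ii) is kept. In the second we take the operator to be self-adjoint, so that it is the gradient of its quadratic form.

**Theorem 3.2.** *Under the standing assumptions, let $T_1$ and $T_2$ be nonexpansive (that is, $1$-Lipschitz), and let (i) and (ii) hold with $\lambda=0$. Then the sequence (3.1) converges strongly to the solution of Problem (1.3).*

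*Proof.* A nonexpansive $T$ with a fixed point is $0$-demicontractive, and $I-T$ is demiclosed at the origin (Browder [4]). To see the latter, let $u_n\rightharpoonup w$ and $\|u_n-Tu_n\|\to0$. Then $\{u_n\}$ is bounded and $\|u_n-Tw\|\le\|u_n-w\|+o(1)$, so
$$\|w-Tw\|^2=\lim_{n\to\infty}\big(\|u_n-Tw\|^2-\|u_n-w\|^2\big)\le0.$$
Hence Theorem 3.1 applies. □

**Theorem 3.3.** *Let $A:H\to H$ be bounded, linear and self-adjoint, with $\langle Ax,x\rangle\ge k\|x\|^2$ for some $k>0$ and all $x$. Let $T_1$, $T_2$ and the parameters be as in Theorem 3.1. Then the sequence (3.1), with $A$ in place of $\nabla g$, converges strongly to the minimizer of $\frac12\langle Ax,x\rangle$ over $\Gamma$.*

*Proof.* This function is $k$-strongly convex and its gradient $A$ is $\|A\|$-Lipschitz. Apply Theorem 3.1. □

Theorems 3.2 and 3.3 of [11] are printed without the condition $\liminf(1-\theta_n)(\theta_n-\lambda)>0$. It cannot simply be dropped.

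**Example 3.1.** Let $H=K=\mathbb R$, $g(x)=x^2/2$, $T_1\equiv1$ and $T_2=I$, so that $\lambda=0$ and $\Gamma=\{1\}$. Take $\eta=1$, $\alpha_n=\frac1{n+3}$, $\theta_n=\frac{n+1}{n+2}$ and $\beta_n=\frac12$. If $x_n=\frac12$, then $y_n=z_n=\frac{n+3}{2(n+2)}$ and $x_{n+1}=\frac12$. The sequence starting at $x_0=\frac12$ is therefore constant and does not approach $\Gamma$.

We close with two remarks on the scope of the proof.

(1) The two lower limits in (ii) were used only to get $c_n/t_n\to\infty$. Theorem 3.1 therefore remains true if they are replaced by the weaker condition $\alpha_n/c_n\to0$. Boundedness of this ratio is not enough, since $\alpha_n/c_n\to1$ in Example 3.1.

(2) The argument also applies when $\nabla g$ is replaced in (3.1) by any $L$-Lipschitz operator $A:K\to H$ that is $k$-strongly monotone in the sense of (1.2). Keep the other hypotheses of Theorem 3.1, and suppose that $p\in\Gamma$ satisfies $\langle Ap,q-p\rangle\ge0$ for all $q\in\Gamma$. Then $p$ minimizes the strongly convex function $h(x)=\langle Ap,x-p\rangle+\frac k8\|x-p\|^2$ over $\Gamma$. Put $L'=2L^2/k+k/2$. For $y,u\in K$,
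$$\begin{aligned}2\langle Ay,p-u\rangle&\le2\langle Ap,p-u\rangle-2k\|y-p\|^2+2L\|y-p\|\,\|u-y\|\\&\le2\big(h(p)-h(u)\big)-k\|y-p\|^2+L'\|u-y\|^2,\end{aligned}$$
where we used $2Lab\le\frac k2a^2+\frac{2L^2}kb^2$ and $\|u-p\|^2\le2\|y-p\|^2+2\|u-y\|^2$. So Lemma 2.3 holds at this $p$ for $u=P_K(y-tAy)$, with $h$ and $L'$ in place of $g$ and $L$. The proof of Theorem 3.1 then gives $x_n\to p$.

## REFERENCES

1. K. Aoyama, F. Kohsaka: *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl. **2014** (2014), Article 17.
2. P. Barros, V. Guigues, R. Behling, L.-R. Santos: *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).
3. A. Beck, M. Teboulle: *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. **2** (2009), 183–202.
4. F. E. Browder: *Convergence theorems for sequences of nonlinear operators in Banach spaces*, Math. Z. **100** (1967), 201–225.
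5. A. Cegielski, S. Reich, R. Zalas: *Regular sequences of quasi-nonexpansive operators and their applications*, SIAM J. Optim. **28** (2018), 1508–1532; arXiv:1710.00534.
6. A. Chambolle, T. Pock: *An introduction to continuous optimization for imaging*, Acta Numerica **25** (2016), 161–319.
7. S. He, C. Yang: *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal. **2013** (2013), Article 942315.
8. H. Iiduka: *Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings*, Math. Program. **159** (2016), 509–538; arXiv:1510.06148.
9. P.-E. Maingé: *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.
10. S. Saejung, P. Yotkaew: *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. **75** (2012), 742–750.
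11. T. M. M. Sow: *Iterative computation for solving convex optimization problems over the set of common fixed points of quasi-nonexpansive and demicontractive mappings*, Facta Univ. Ser. Math. Inform. **36** (2021), no. 3, 475–487.
12. H.-K. Xu: *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.
13. I. Yamada, N. Ogura: *Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings*, Numer. Funct. Anal. Optim. **25** (2004), 619–655.
14. Y. Yao, Y.-C. Liou, M. Postolache: *Self-adaptive algorithms for the split problem of the demicontractive operators*, Optimization **67** (2018), 1309–1319.
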